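# Efficient estimation of non-additive partially linear Cox models under shape restrictions and a known design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Efficiency theory for shape-restricted Cox regression assumes that the nonlinear covariates act additively. We keep the shape restrictions and remove additivity. The log relative risk is $\beta^\top x+g(z)$, where $g$ is bounded, monotone in each of $p_1$ coordinates, convex in each of $p_2$, and concave in each of $p_3$. We assume standard boundedness and positivity conditions, that $\beta$ is bounded away from zero, and that the design, meaning the law of $X$ and the censoring time given $Z$, is known. We construct a uniformly $\sqrt n$-consistent, asymptotically normal estimator of $\beta$ for every $(p_1,p_2,p_3)$. The classical information bound is uniformly attainable if and only if $2p_1+p_2+p_3\le7$ and $(p_1,p_2+p_3)\ne(3,1)$. At strongly shaped $g$ we find the exact local asymptotic minimax variance, except in certain critical configurations, where we place it between two consecutive bounds. It grows like the square of the dimension. The proofs use a mixed regularity that different shape restrictions force when imposed together. If the design is unrestricted and unknown, uniform $\sqrt n$-consistency is impossible once $2p_1+p_2+p_3\ge5$.

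## 1 Introduction

In survival studies, subject knowledge often determines the direction or curvature of a covariate effect. Mortality rises with age and tumour burden, and a biomarker may be harmful at both extremes. Such knowledge concerns one covariate with the others held fixed. It seldom rules out interactions.

Let $T$ be a survival time and $(X,Z)\in\mathbb R^d\times[0,1]^p$ a covariate vector. In the partially linear Cox model of Sasieni (1992), the conditional cumulative hazard is
$$A(t,x,z)=\Lambda(t)\exp\{\beta^\top x+g(z)\}.\tag{1}$$
Huang (1999) estimated $\beta$ efficiently when $g$ is additive and smooth. Zhong et al. (2022) did so under compositional smoothness that allows $g$ to be estimated faster than $n^{-1/4}$. Additive shape-restricted regression was developed by Chen and Samworth (2016), and Cox versions by Qin et al. (2021) and Deng et al. (2023).

Our starting point is Lang, Liu and Qin (2024). They assign one of four shapes to each coordinate of $Z$, assume that $g$ is additive, and study the efficiency of the maximum partial likelihood estimator. We ask what the same shapes deliver without additivity. There are two obstacles. First, $g$ is hard to estimate: for three monotone covariates, the minimax $L_2$ rate in regression is already about $n^{-1/6}$ (Han et al., 2019). Second, unexplained variation in $g$ biases a hazard ratio even when $X$ is randomized (Gail et al., 1984). This is visible in the simulations of Lang et al., where $X$ is independent of $Z$ and yet the misspecified estimators are badly biased.

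We make two contributions. The first is an efficiency theory for every combination of the four shapes, when the design is known and $\beta$ is bounded away from zero. We decide exactly when the classical bound is uniformly attainable. Outside critical configurations, we also identify and attain the bound that replaces it. The answer is not a function of an effective dimension. Two monotone and three convex covariates allow efficiency, whereas three monotone and one convex do not, although the effective dimensions are equal. The bound can also change when some convex coordinates are made concave.

The second contribution is the approximation theorem behind these thresholds. A bounded function can be steep, sharply convex or sharply concave in different coordinates, but the three kinds of concentration cannot overlap much (Lemma S1). This gives a mixed regularity that none of the restrictions gives alone.

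Several tools come from earlier work. Higher-order orthogonal scores appear in Waterman and Lindsay (1996), Mackey et al. (2018) and Bonhomme et al. (2024). Our bias correction is related to Robins et al. (2008) and to the independent undersmoothed fits of Newey and Robins (2018). The preliminary estimator rests on the identifiability of frailty models (Elbers and Ridder, 1982; Horowitz, 1999). Shape-based error bounds go back at least to the confidence bands discussed by Dümbgen (2003). Ritov and Bickel (1990) showed that information bounds can be unattainable. Our lower bound combines moment matching (Lepski et al., 1999), cellwise mixtures (Robins et al., 2009), and randomly located versions of the antichains used in isotonic regression (Han et al., 2019).

Section 2 gives the model and the estimator. Section 3 contains the approximation and convergence rates, Section 4 the efficiency theory, and Section 5 some concluding remarks. All proofs are in the supplementary material that follows.

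## 2 Methodology

### 2.1 Data and model assumptions

We observe $n$ independent copies of $O=(X,Z,Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=\mathbf 1(T\le C)$. Reflecting a coordinate turns a decreasing effect into an increasing one. We therefore partition the coordinates of $Z$ into known groups $J_1,J_2,J_3$ of sizes $p_1,p_2,p_3$. Let $\mathcal G$ consist of the Borel functions on a box that, with the other coordinates fixed, are nondecreasing in each coordinate of $J_1$, convex in each coordinate of $J_2$, and concave in each coordinate of $J_3$.

Fix $M_0\ge2$, $\tau>0$, and a probability measure $\mu$ on $\mathbb R^d$ with bounded support and nonsingular covariance.

**Assumption 1.** (i) $T$ and $C$ are independent given $(X,Z)$, and $C\le\tau$. (ii) The law $Q$ of $Z$ has a density between $1/M_0$ and $M_0$. (iii) Given $Z=z$, $X$ has a $\mu$-density $\pi(x\mid z)$, and the *design function*
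$$\Gamma(t,x,z)=\pi(x\mid z)\,\mathrm{pr}(C\ge t\mid X=x,Z=z),\qquad 0\le t\le\tau,$$
lies between $1/M_0$ and $M_0$.

**Assumption 2.** Model (1) holds with $g\in\mathcal G$, $\|g\|_\infty\le M_0$ and $1/M_0\le\|\beta\|\le M_0$. The baseline $\Lambda$ is continuous, with $\Lambda(0)=0$ and $\Lambda(\tau)=1$.

Write $\tilde O$ and $\tilde O_p$ for bounds that hold up to a power of $\log n$. Let $\|\cdot\|_{BV}$ be the supremum norm plus the total variation in $t$.

**Assumption 3.** The design function is known, in which case $\tilde\Gamma=\Gamma$. More generally, from $\lfloor n/\log n\rfloor$ observations one can construct a design function $\tilde\Gamma$, obeying the same bounds, with $\sup_{x,z}\|\tilde\Gamma-\Gamma\|_{BV}=\tilde O_p(n^{-1/2})$.

The condition $\Lambda(\tau)=1$ is a normalization. Assumption 3 covers randomized studies with a known follow-up scheme, as well as regular parametric models for assignment and censoring. The law $Q$ is unknown. No differentiability is assumed of its density, of $\Gamma$, of $\Lambda$ or of $g$.

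### 2.2 Projected scores and their order

Let $\omega(dt,dx,dz)=\Gamma e^{-A}\,d_tA\,\mu(dx)Q(dz)$, the law of $(Y,X,Z)$ restricted to $\{\Delta=1\}$. For $K\ge1$, let
$$W_K(t,x,z)=x-a(t)-\sum_{k=0}^{K-1}h_k(z)A(t,x,z)^k,\qquad I_K=\int W_KW_K^\top\,d\omega,\tag{2}$$
where $a,h_0,\dots,h_{K-1}$ minimize $\int\|W_K\|^2d\omega$. Put $M(t)=\Delta\mathbf 1(Y\le t)-A(t\wedge Y,X,Z)$. Then $\int W_1dM$ is the classical efficient score and $I_1$ is the classical information (Sasieni, 1992). Knowing $\Gamma$ changes neither, because the likelihood factorizes. The mean of $\int W_KdM$ is insensitive to the first $K$ powers of an error in $g$.

The order required depends on the shapes. Define $D=p_1+(p_2+p_3)/2$ and, with $1/0=\infty$,
$$e_k=\min\left\{\frac1{p_1},\ \min_{S\subseteq\{2,3\}}\frac{k+|S|}{D+\frac12\sum_{s\in S}p_s}\right\},\qquad k=1,2,\dots\tag{3}$$
Set
$$K_-=\max\big(\{1\}\cup\{k:k+2e_k<1+D/2\}\big),\qquad K_+=\max\big(\{1\}\cup\{k:k+2e_k\le1+D/2\}\big).$$
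Call $(p_1,p_2,p_3)$ *critical* if $k+2e_k=1+D/2$ for some integer $k\ge2$. In that case $K_+=K_-+1$. Otherwise $K_+=K_-$.

These quantities have the following interpretation. On most of the cube, $g$ can be estimated to accuracy about
$$\delta=n^{-1/(D+2)}.$$
Below this accuracy, a step or ridge of unknown location can carry fluctuations too fine to resolve, which act as a frailty. Their $k$th moment can be as large as $\delta^{k+2e_k}$. It matters when it exceeds $n^{-1/2}=\delta^{1+D/2}$.

### 2.3 The estimator

We use a hyperbolic cross of piecewise polynomials; see Dũng et al. (2018) for background. On $[0,1]^p$, let $P_{s,i}$ be the Lebesgue $L_2$ projection, acting on the coordinates in $J_s$, onto functions that on each dyadic cube of side $2^{-i}$ are constant ($s=1$) or affine in each coordinate ($s=2,3$). Put $P_{s,-1}=0$. For $\mathbf i=(i_1,i_2,i_3)$, define
$$B_{\mathbf i}=\prod_{s=1}^3(P_{s,i_s}-P_{s,i_s-1}),\qquad |\mathbf i|=\sum_sp_si_s,\qquad \Pi_N=\sum_{2^{|\mathbf i|}\le N}B_{\mathbf i}.$$
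If $J_s$ is empty, only $i_s=0$ is allowed and $P_{s,0}$ is the identity.

Fix $K\ge K_+$. Choose $0<\epsilon<1/(D+2)$ so small that
$$\frac{K+1+2e_{K+1}}{D+2}-\epsilon e_{K+1}>\frac12,\tag{4}$$
and let $N=\delta^{-2}n^{-\epsilon}$. Set aside subsamples $0,1,\dots,K+1$, each of size $\lfloor n/\log n\rfloor$. The remaining observations form the main sample. Subsample 0 is used for $\tilde\Gamma$ and for Steps 1 and 2.

*Step 1: estimate $\beta$ and $\Lambda$.* Let $\kappa(x,x')$ be the kernel of the $L_2(\mu)$ projection onto polynomials of degree at most $\lceil\log n\rceil$. Let $\hat F(t,x)$ be the subsample mean of $\kappa(x,X)\Delta\mathbf 1(Y\le t)/\tilde\Gamma(Y,X,Z)$. Choose $(\tilde\beta,\tilde\Lambda,\tilde L)$ to minimize, to within $1/n$,
$$\int\sup_t\big|\hat F(t,x)-1+\tilde L\{\tilde\Lambda(t)e^{\tilde\beta^\top x}\}\big|^2\mu(dx).$$
Here $\tilde\beta$ and $\tilde\Lambda$ obey Assumption 2, and $\tilde L$ is the Laplace transform of a distribution on $[e^{-M_0},e^{M_0}]$.

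*Step 2: estimate $g$ where the fit can be certified.* Tile $[0,1]^p$ by congruent *cells*, with sides of order $\delta$ in $J_1$ and $\delta^{1/2}$ in $J_2\cup J_3$. Choose the tiling so that the cells form *blocks* with $\lceil\log^2n\rceil$ cells along each side. Let $\mathcal P$ be the polynomials that are constant in $J_1$ and affine in each other coordinate. Put
$$H_\beta(v)=1-\int\exp(-e^{\beta^\top x+v})\,\mu(dx).$$
Accept a block if there is $\tilde g\in\mathcal P$, bounded by $M_0+1$ on the block, such that in each of its cells the subsample mean of
$$\Delta/\tilde\Gamma(Y,X,Z)-H_{\tilde\beta}\{\tilde g(Z)\}$$
has modulus at most $\delta\log^7n$. Fix one such $\tilde g$ for each accepted block. *Retain* the cells of accepted blocks that are at least $\log^{3/2}n$ cells from the boundary of their block. From now on, discard observations outside the retained cells.

*Step 3: estimate the residual $\rho=g-\tilde g$.* Define $\tilde A$ and $\tilde M$ by substituting $(\tilde\beta,\tilde\Lambda,\tilde g)$, and let
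$$\langle V,V'\rangle_z=\iint VV'\,\tilde\Gamma e^{-\tilde A}\,d_t\tilde A\,\mu(dx).$$
Define polynomials $\Phi_k$, of exact degree $k$, by
$$1-\exp\{-y(e^r-1)\}=\sum_{k\ge1}r^k\Phi_k(y).$$
For each $z$, let $V_j$ be the polynomial in $\tilde A$ of degree at most $K$ with $\langle V_j,\Phi_k'(\tilde A)\rangle_z=\mathbf 1(j=k)$ for $1\le j,k\le K+1$. Set $\xi_0=1$ and $\xi_j(O)=\int V_j\,d\tilde M$. The conditional mean of $\xi_j$ given $Z$ is approximately $\rho(Z)^j$.

For each retained cell and each $l=1,\dots,K+1$, let $i$ index subsample $l$ in the cell and $j$ the main sample in the cell. Rescale the cell to $[0,1]^p$. By linear programming, minimize $\lambda$ over weights $w_{ji}$ satisfying
$$\sum_iw_{ji}f(Z_i)=f(Z_j)\quad(f\in\operatorname{range}\Pi_N),$$
$$\sum_i|w_{ji}|\le\lambda,\qquad\sum_j|w_{ji}|\le\lambda,\qquad|w_{ji}|\le\lambda n^{-\epsilon}.\tag{5}$$
Put $\hat\rho_l(Z_j)=\sum_iw_{ji}\xi_1(O_i)$. Define $c_0,\dots,c_K$ by
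$$\prod_{l=1}^{K+1}\{y-\hat\rho_l(z)\}=y^{K+1}+\sum_{k=0}^Kc_k(z)y^k.$$

*Step 4: update.* Let $\mathbb P_n$ denote the mean over the retained main sample. Compute $\tilde W$ and $\tilde I$ from (2), using $(\tilde A,\tilde\Gamma)$ and the empirical law of $Z$ in that sample. With $\gamma(z)=\langle\tilde W,\Phi'_{K+1}(\tilde A)\rangle_z$, set
$$\hat\beta=\tilde\beta+\tilde I^{-1}\,\mathbb P_n\left[\int\tilde W\,d\tilde M+\gamma(Z)\sum_{k=0}^Kc_k(Z)\xi_k(O)\right].\tag{6}$$
If a step cannot be carried out, put $\hat\beta=\tilde\beta$ and let $\tilde I$ be the identity.

## 3 Rate of convergence

The first result explains the exponent (3).

**Theorem 1.** Let $f\in\mathcal G$ be defined on $(-4,5)^p$, with $|f|\le1$. For every integer $k\ge1$ and $N\ge2$,
$$\int_{[0,1]^p}|f-\Pi_Nf|^k\le C_{p,k}\,N^{-e_k}(\log N)^{3k}.$$

Below, *uniformly* means along every sequence of laws satisfying the stated assumptions, with $M_0,\tau,\mu$ and the shapes fixed.

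**Proposition 1.** Under Assumptions 1–3, the following hold uniformly.

1. $\|\tilde\beta-\beta\|+\|\tilde\Lambda-\Lambda\|_\infty=\tilde O_p(n^{-1/2})$.
2. The retained cells have total $Q$-probability $1-o_p(1)$. The supremum of $|\rho|$ over their concentric ninefold enlargements is $\tilde O_p(\delta)$.
3. With probability tending to one, all the programs (5) are feasible with $\lambda$ bounded by a fixed power of $\log n$.

## 4 Asymptotic normality and efficiency

We first record the properties of the matrices $I_1\succeq I_2\succeq\cdots$.

**Lemma 1.** Let $\beta,\Lambda,\Gamma$ obey Assumptions 1 and 2, let $|g|\le M_0+1$, and let $Q$ be any probability measure. The minimum in (2) is attained with $\int a\,d\Lambda=0$ and with $\|a\|_{BV}+\sum_k\|h_k\|_\infty$ bounded in terms of $K,M_0,\mu$. Moreover,
$$cK^2\le\lambda_{\max}(I_K^{-1})\le c'K^2,$$
where $c,c'>0$ depend only on $M_0$ and $\mu$.

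**Theorem 2.** Under Assumptions 1–3, for every $K\ge K_+$, uniformly,
$$\sqrt n\,I_K^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathrm{Id}),\qquad\tilde I-I_K=o_p(1).$$

Theorem 2 allows jumps, kinks and flat regions in $g$. The lower bound is stated at functions whose shape restrictions leave room for perturbation.

**Assumption 4.** The law $P_0$, with parameters $(\beta_0,\Lambda_0,g_0)$, satisfies Assumptions 1 and 2, with strict inequalities in the bounds on $\|\beta_0\|$ and $\|g_0\|_\infty$. Also $g_0$ is *strongly shaped*: for some $c_*>0$,
$$g_0-c_*\Big(\sum_{j\in J_1}z_j+\sum_{j\in J_2}z_j^2-\sum_{j\in J_3}z_j^2\Big)\in\mathcal G.$$

Let $\mathcal U(r)$ contain the laws that satisfy Assumptions 1 and 2, have the same $\Gamma$ and $Q$ as $P_0$, and obey $\|\beta-\beta_0\|+\|\Lambda-\Lambda_0\|_\infty+\|g-g_0\|_\infty\le r$.

**Theorem 3.** Let Assumption 4 hold. Let $\mathcal L\ge0$ be bounded and continuous, with symmetric convex sublevel sets. For every $r>0$ and all estimators $T_n$,
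$$\liminf_{n\to\infty}\sup_{P\in\mathcal U(r)}\mathbb E_P\,\mathcal L\{\sqrt n(T_n-\beta)\}\ \ge\ \int\mathcal L\,d\mathcal N\{0,I_{K_-}(P_0)^{-1}\}.$$
If $(p_1,p_2,p_3)$ is not critical, the estimator (6) with $K=K_+$ attains this bound as $n\to\infty$ and then $r\downarrow0$.

Thus, outside critical configurations, $I_K^{-1}$ with $K=K_\pm$ is the exact local minimax variance. Since $K_\pm\asymp p$, Lemma 1 shows that its largest eigenvalue is of order $p^2$.

Configurations with a single nonempty group are never critical. If all coordinates are monotone, then $e_k=1/p$, so $K=1$ for $p\le3$ and $K=\lceil p/2\rceil$ for $p\ge4$. If all are convex, or all concave, then $e_k=(k+1)/p$ and
$$K=\max\Big\{1,\Big\lfloor\frac{p+2}4-\frac3{p+2}\Big\rfloor\Big\}.$$

| $p$ | 1–3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|
| $K$, all monotone | 1 | 2 | 3 | 3 | 4 | 4 | 5 | 5 | 6 |
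| $K$, all convex | 1 | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 3 |

The signs of the curvatures matter: $(0,11,0)$ has $K=3$, whereas $(0,6,5)$ has $K=2$.

Whether the classical bound is attainable can be decided in every configuration, including the critical ones. Call $T_n$, which may depend on $\Gamma$, *uniformly efficient* if $\sqrt n\,I_1^{1/2}(T_n-\beta)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$ uniformly under Assumptions 1 and 2.

**Theorem 4.** A uniformly efficient estimator exists if and only if
$$2p_1+p_2+p_3\le7\qquad\text{and}\qquad(p_1,\,p_2+p_3)\ne(3,1).$$
The condition is necessary even when $X$ is independent of $Z$ and $C=\tau$.

Some information about the design is indispensable once $D>2$.

**Proposition 2.** If $2p_1+p_2+p_3\ge5$, there is $c>0$ such that all estimators $T_n$ that do not depend on $\Gamma$ satisfy
$$\liminf_{n\to\infty}\sup_P\,\mathrm{pr}_P\big(\|T_n-\beta\|\ge n^{-1/2+c}\big)\ge\tfrac12,$$
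where the supremum is over the laws satisfying Assumptions 1 and 2.

### 4.1 Variance estimation and inference on $\beta$

The matrix $\tilde I^{-1}$ from Step 4 estimates the asymptotic variance without resampling. By Theorem 2, the region
$$\{b:\ n(\hat\beta-b)^\top\tilde I(\hat\beta-b)\le\chi^2_{1-\alpha}(d)\}$$
has asymptotic coverage $1-\alpha$, uniformly under Assumptions 1–3, whatever the interactions in $g$.

## 5 Concluding remarks

With a known design and $\beta$ bounded away from zero, coordinatewise shape restrictions support $\sqrt n$ inference in every dimension. The dimension enters through the variance, at thresholds determined by the steps and ridges that the shapes permit.

We have not determined the exact variance in critical configurations, treated neighbourhoods of $\beta=0$, or treated unknown designs with $D\le2$. The results complement the additive theory, which needs no knowledge of the design. The estimator was built to attain the bound, and we make no claim about its finite-sample performance.

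## Supplementary material

Constants implicit in $\lesssim$ and $O(\cdot)$, and generic constants $c,C_1$, are uniform over the model.

### S1 Proof of Theorem 1

Let
$$\mathcal D_1=\sum_{j\in J_1}\partial_j,\qquad\mathcal D_2=\sum_{j\in J_2}\partial_j^2,\qquad\mathcal D_3=-\sum_{j\in J_3}\partial_j^2.$$
For $f\in\mathcal G$, each summand of $\mathcal D_sf$ is a nonnegative measure. Let $R$ be a box with side $h$ in $J_s$. Let $P$ be the projection on $R$, in those coordinates, onto constants ($s=1$) or coordinatewise affine functions ($s=2,3$). The one-dimensional Poincaré inequality, applied to one coordinate at a time, gives
$$\int_R|f-Pf|\lesssim\sigma\int_R\mathcal D_sf,\qquad\sigma=h\ \ (s=1),\quad\sigma=h^2\ \ (s=2,3).\tag{7}$$

**Lemma S1.** Let $f\in\mathcal G$ be smooth on $(-2,3)^p$, with $|f|\le1$. For every compact $E\subset(-2,3)^p$ and $S\subseteq\{1,2,3\}$, the integral $\int_E\prod_{s\in S}\mathcal D_sf$ is bounded by a constant depending only on $E$ and $p$.

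*Proof.* It suffices to consider one coordinate from each group involved, say $y,w,u$. Thus $f_y\ge0$, $f_{ww}\ge0$ and $f_{uu}\le0$. By convexity and concavity, $f_w$ and $f_u$ are bounded on compact sets. Let $\chi\ge0$ be smooth, compactly supported, and equal to one on $E$.

*One factor.* Move the derivatives onto $\chi$.

*The pairs containing $y$.* Integration by parts gives
$$\int\chi f_yf_{ww}=-\int\chi_wf_yf_w+\tfrac12\int\chi_yf_w^2.$$
This is bounded by the one-factor case on the support of $\chi$. The same argument handles $f_y|f_{uu}|$.

*The remaining cases.* Put $F=\chi f$ and $\mathcal J=F_{wu}^2-F_{ww}F_{uu}$. We use the classical null-Lagrangian identities
$$\int\mathcal J=0,\qquad\int F_y\mathcal J=0.$$
The first follows by parts. For the second, let $[b,c]=b_{ww}c_{uu}+b_{uu}c_{ww}-2b_{wu}c_{wu}$. By parts, $\int a[b,c]$ is symmetric in compactly supported $a,b,c$. Hence $0=\int\partial_y(F[F,F])=3\int F_y[F,F]=-6\int F_y\mathcal J$.

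On the support of $\chi$,
$$\mathcal J=F_{wu}^2+\chi^2f_{ww}|f_{uu}|+O(1+f_{ww}+|f_{uu}|).$$
The first identity therefore bounds both $\int\chi^2f_{ww}|f_{uu}|$ and $\int|\mathcal J|$. The second gives $\int\chi f_y\mathcal J=-\int\chi_yf\mathcal J=O(1)$. Consequently
$$\int\chi^3f_yf_{ww}|f_{uu}|\lesssim1+\int\chi f_y(1+f_{ww}+|f_{uu}|)\lesssim1.\qquad\square$$

*Proof of Theorem 1.* Convolution preserves the shapes, so we may take $f$ smooth on $(-3,4)^p$. Fix $\mathbf i$, and put $b=B_{\mathbf i}f$, $\sigma_1=2^{-i_1}$ and $\sigma_s=4^{-i_s}$ for $s=2,3$. Since $f$ is Lipschitz in $J_2\cup J_3$ on the unit cube,
$$\|b\|_\infty\le C_1\min(1,\sigma_2^{1/2},\sigma_3^{1/2}).\tag{8}$$

Partition the cube into the dyadic boxes $R$ with sides $2^{-(i_s-1)_+}$ in $J_s$. The kernel of $B_{\mathbf i}$ is $O(1/|R|)$ and vanishes unless both arguments lie in the same box. If $i_s\ge1$, then $b=B_{\mathbf i}(f-P_{s,i_s-1}f)$, so (7) gives
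$$|b(z)|\lesssim\frac{\sigma_s}{|R|}\int_R\mathcal D_sf\lesssim\sigma_s\,\mathcal D_s\bar f(z),\qquad z\in R.$$
Here $\bar f\in\mathcal G$ is the moving average of $f$ over a centred box with twice the sides of $R$. Applying Lemma S1 to $\bar f$ yields
$$\int|b|^{|S|}\lesssim\prod_{s\in S}\sigma_s\qquad\text{for }S\subseteq\{s:i_s\ge1\}.\tag{9}$$

Let $0<v\le\min(1,\sigma_2^{1/2},\sigma_3^{1/2})$, and write $x_0=\log(1/v)$ and $x_s=\{\log(v/\sigma_s)\}_+$. Then $x_2,x_3\le x_0$. By (9) with $S=\{s:x_s>0\}$,
$$v^k\,\big|\{|b|>C_1v\}\big|\lesssim\exp(-kx_0-x_1-x_2-x_3).$$
Furthermore,
$$kx_0+x_1+x_2+x_3\ \ge\ e_k\big(Dx_0+p_1x_1+\tfrac12p_2x_2+\tfrac12p_3x_3\big)\ \ge\ e_k|\mathbf i|\log2.$$
The second inequality uses $\log(1/\sigma_s)\le x_0+x_s$. The first need only be checked on the extreme rays of the cone $\{x_1\ge0,\ 0\le x_2,x_3\le x_0\}$. These rays are generated by $(0,1,0,0)$ and by $(1,0,x_2,x_3)$ with $x_2,x_3\in\{0,1\}$, and on them the inequality is definition (3).

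Integrate the tail bound, using (8) for large $v$ and the trivial bound for $v^k\le2^{-e_k|\mathbf i|}$. This gives $\|B_{\mathbf i}f\|_k^k\lesssim(1+|\mathbf i|)2^{-e_k|\mathbf i|}$. Finally, sum the $L_k$ norms over $2^{|\mathbf i|}>N$. There are $O(j^2)$ indices with $|\mathbf i|=j$. $\square$

### S2 Proof of Proposition 1

*Part 1.* Let $L(u)=\mathbb E\exp(-ue^{g(Z)})$ and $F(t,x)=1-L\{\Lambda(t)e^{\beta^\top x}\}$. With $\Gamma$ in place of $\tilde\Gamma$, the mean of $\hat F(t,\cdot)$ is the polynomial projection of $F(t,\cdot)$. Since $F$ is entire in $x$, its Taylor polynomial of degree $\lceil\log n\rceil$ has uniform error $O(1/n)$.

For fixed $x$, the summands of $\hat F$ form a VC class indexed by $t$, with envelope $O(|\kappa(x,X)|)$. For such a class and sample size $m$, the mean squared supremum deviation is at most a constant times the second moment of the envelope divided by $m$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). Here that is $O\{\kappa(x,x)/m\}$, and $\int\kappa(x,x)\mu(dx)\lesssim\log^dn$. Substituting $\tilde\Gamma$ adds an error $\tilde O_p(n^{-1/2})$. Hence
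$$r(x)=\sup_t\big|L\{\Lambda(t)e^{\beta^\top x}\}-\tilde L\{\tilde\Lambda(t)e^{\tilde\beta^\top x}\}\big|$$
satisfies $\eta_0:=\|r\|_{L_2(\mu)}+1/n=\tilde O_p(n^{-1/2})$.

Let $\mathcal X_0=\{x\in\operatorname{supp}\mu:r(x)\le C_1\eta_0\}$, with $C_1$ large. By Markov's inequality and the nonsingular covariance of $\mu$, every unit vector $v$ admits $x,x'\in\mathcal X_0$ with $v^\top(x-x')\ge c$.

The functions $L,\tilde L$ are entire and uniformly bounded on compact sets, and $-L'$ is bounded away from zero on bounded real intervals. By the inverse function theorem, $\psi=L^{-1}\circ\tilde L$ is analytic and uniformly bounded on a fixed complex neighbourhood of any fixed interval $[0,u_0]$. Also $\psi(0)=0$ and $\psi'(0)\ge c$. Put
$$\psi_x(s)=e^{-\beta^\top x}\psi(se^{\tilde\beta^\top x}).$$
For $x\in\mathcal X_0$,
$$\sup_t|\psi_x\{\tilde\Lambda(t)\}-\Lambda(t)|\lesssim\eta_0.\tag{10}$$
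Thus $\psi_x-\psi_{x'}=O(\eta_0)$ on $[0,1]$ for $x,x'\in\mathcal X_0$.

A function that is analytic and bounded on a fixed neighbourhood of $[0,1]$ is approximated, with two derivatives, to within $1/n$ by a polynomial of degree $O(\log n)$. Markov's polynomial inequality therefore shows that the first two derivatives of $\psi_x-\psi_{x'}$ are $O(\eta_0\log^4n)$. Since $\psi_x'(0)=\psi'(0)e^{(\tilde\beta-\beta)^\top x}$, we obtain $\|\tilde\beta-\beta\|\lesssim\eta_0\log^4n$.

Because $\|\tilde\beta\|\ge1/M_0$, we can choose $x,x'\in\mathcal X_0$ with $\vartheta=e^{\tilde\beta^\top(x'-x)}\le1-c$. Direct differentiation gives
$$\psi_{x'}''(s)=\vartheta\,e^{(\tilde\beta-\beta)^\top(x'-x)}\,\psi_x''(\vartheta s).$$
Hence $\psi_x''(s)-\vartheta\psi_x''(\vartheta s)=O(\eta_0\log^4n)$. Taking suprema gives $\|\psi_x''\|_\infty\lesssim\eta_0\log^4n$. Now $\psi_x(0)=0$, and $\psi_x(1)=1+O(\eta_0)$ by (10). So $\psi_x$ is within $O(\eta_0\log^4n)$ of the identity, and (10) completes Part 1.

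*Part 2.* We need a deterministic lemma.

**Lemma S2.** Let $f\in\mathcal G$ be bounded.

(a) If $f$ is defined on the concentric enlargement $5R$ of a box $R$, then $\sup_R|f|\le3^p\max_{R'}|\operatorname{mean}_{R'}f|$, where $R'$ ranges over the $5^p$ translates of $R$ that tile $5R$.

(b) Suppose $f$ is defined on a cube tiled by unit cells, and each cell contains a point where $f\le v$ and a point where $f\ge-v$. At distance $t$ from the boundary, $|f|\lesssim v+e^{-ct}\|f\|_\infty$.

*Proof.* (a) In one dimension, take $R=[0,1]$ and suppose the five means have modulus at most one. A monotone $f$ lies between the two neighbouring means. A convex $f$ is at most one somewhere in each outermost interval, and hence throughout $[-1,2]$. There $1-f$ is nonnegative and concave with mean at most two, so it is at most four. Thus $|f|\le3$ on $R$. For concave $f$, consider $-f$. Averaging in one coordinate preserves the shapes in the others, so the bound iterates.

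(b) Let $R$ be a cube of $m^p$ cells. On $R$, the Lipschitz constant of $f$ in $J_2\cup J_3$ is $O(m^{-1}\sup_{3R}|f|)$. With those coordinates fixed, the oscillation on a cell is a difference between opposite corners, and these differences telescope along diagonals. So the average oscillation over the cells is $O(m^{-1}\sup_{3R}|f|)$, and
$$|\operatorname{mean}_Rf|\le v+O(m^{-1}\sup\nolimits_{3R}|f|).$$
Let $u(t)$ be the supremum of $|f|$ at distance at least $t$ from the boundary. Part (a) gives $u(t+4m)\le C_1v+(C_1/m)u(t)$. Take $m\ge2C_1$ and iterate. $\square$

Subtracting a member of $\mathcal P$ preserves the shapes. Consider the blocks $R$ for which $5R$ is at distance at least $1/\log n$ from the boundary of the unit cube. On that interior region, each $\mathcal D_sg$ has mass $O(\log n)$. Lemma S2(a) and (7) give
$$\sum_R|R|\inf_{f\in\mathcal P}\sup_R|g-f|\lesssim\delta\log^5n.$$
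So, outside blocks of total volume $O(1/\log n)$, the infimum is less than $\delta\log^6n$.

We have $\mathbb E\{\Delta/\Gamma(Y,X,Z)\mid Z\}=H_\beta\{g(Z)\}$. With probability tending to one, every cell contains of order $\delta^{-2}/\log n$ points of subsample 0. By Hoeffding's inequality, all cell means of $\Delta/\Gamma-H_\beta(g)$ are then $O(\delta\log n)$ with probability tending to one. By Part 1 and Assumption 3, all the well-approximated blocks are accepted. Removing the margins loses a further fraction $O(\log^{-1/2}n)$.

In any accepted block, each cell mean of $H_\beta(g)-H_\beta(\tilde g)$ is $O(\delta\log^7n)$. Since $H_\beta'$ is bounded away from zero on the relevant range, Lemma S2(b) applies to $g-\tilde g$ with $v=O(\delta\log^7n)$. This proves Part 2.

*Part 3.* Rescale a cell and condition on its sample counts. The $m\asymp\delta^{-2}/\log n$ subsample points have a density $q$ bounded above and away from zero. We use $q$ only to prove that feasible weights exist.

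Write $\Pi=\Pi_N$, and let $k_N$ be its kernel. Then $|k_N(z,z')|$ is bounded by a constant times a sum of $O(\log^3n)$ terms of the form $|R|^{-1}\mathbf 1(z,z'\text{ lie in the same box }R)$. Each term corresponds to a dyadic partition with $|R|\ge1/N$. With probability $1-O(n^{-3})$, every such box contains $O(m|R|)$ points. On that event the operator
$$\mathcal Tf=\frac1m\sum_i\frac{k_N(\cdot,Z_i)f(Z_i)}{q(Z_i)}$$
has norm $\tilde O(1)$ with respect to the supremum norm.

On the range of $\Pi$, the operator $\mathcal T$ is a sum of independent positive semidefinite operators of norm at most $r_n=\tilde O(n^{-\epsilon})$, and its mean is the identity. The dimension is at most $n$. By the matrix Bernstein inequality (Tropp, 2012), $\mathcal T$ is within $O(\sqrt{r_n\log n})$ of the identity with probability $1-O(n^{-3})$.

Hence $\mathcal E=\Pi-\mathcal T\Pi$ is self-adjoint, with $\|\mathcal E\|_{2\to2}\le n^{-\epsilon/3}$ and $\|\mathcal E\|_{\infty\to\infty}=\tilde O(1)$. Also
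$$\|\mathcal E^j\|_{\infty\to\infty}\le\|\Pi\|_{2\to\infty}\|\mathcal E\|_{2\to2}^j\le n^{1-j\epsilon/3}.$$
Use the logarithmic bound for $j\le6/\epsilon$ and this last bound for larger $j$. It follows that $\mathcal H=\sum_{j\ge0}\mathcal E^j$ has norm $\tilde O(1)$ on $L_\infty$, and by duality on $L_1$.

Put $w_i=\mathcal Hk_N(\cdot,Z_i)/\{mq(Z_i)\}$. For $f$ in the range of $\Pi$, we have $\sum_iw_if(Z_i)=\mathcal H(f-\mathcal Ef)=f$. Moreover,
$$\Big\|\sum_i|w_i|\Big\|_\infty=\tilde O(1),\qquad\|w_i\|_1=\tilde O(1/m),\qquad\|w_i\|_\infty=\tilde O(n^{-\epsilon}).$$
Take $w_{ji}=w_i(Z_j)$. The main-sample points are independent of the $w_i$, so Bernstein's inequality gives $\sum_j|w_{ji}|=\tilde O(1)$ with probability $1-O(n^{-3})$. A union bound over points and cells completes the proof. $\square$

### S3 Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* The measure $\omega$ has a density bounded above and away from zero with respect to $d\Lambda\otimes\mu\otimes Q$. We compute norms under this product measure. Put $s=\Lambda(t)$, which is uniform on $[0,1]$, and $u=se^{\beta^\top x}$. Absorb $e^{kg}$ into $h_k$.

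Consider $F=a+\sum_kh_ku^k$ with $\int a\,d\Lambda=0$. Subtracting the $\mu$-average of $F$ leaves
$$\sum_{k\ge1}h_k(z)s^k\Big(e^{k\beta^\top x}-\int e^{k\beta^\top x'}\mu(dx')\Big).$$
The powers of $s$ are linearly independent, and the $\mu$-variances of $e^{k\beta^\top x}$ are bounded away from zero. So $\|h_k\|_2\lesssim\|F\|_2$ for $k\ge1$, and then also $\|a\|_2+\|h_0\|_2\lesssim\|F\|_2$. The space of such $F$ is therefore closed, and the minimizer has components bounded in $L_2$.

The normal equations at fixed $z$ have a uniformly invertible Gram matrix, so they give bounded versions of the $h_k$. The normal equation at fixed $t$ expresses $a(t)$ as a ratio of functions of bounded variation, with denominator bounded away from zero. We take this version of $a$. Thus, for every $t$,
$$\iint W_K\,\Gamma e^{-A}e^{\beta^\top x+g(z)}\,\mu(dx)Q(dz)=0.\tag{11}$$

Let $P_j^*$ be the shifted Legendre polynomials, and put $\zeta=\sum_{j<K}(-1)^j(2j+1)P_j^*$. Then $\int_0^1\zeta f=f(0)$ for polynomials $f$ of degree less than $K$, and $\int_0^1\zeta^2=K^2$. For a unit vector $v$, the function $\zeta(s)v^\top(x-\int x\,d\mu)$ is orthogonal to every $F$ above. Cauchy–Schwarz gives $v^\top I_Kv\ge cK^{-2}$.

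For $j\ge1$, $|\int_0^1P_j^*(s)\log s\,ds|=1/\{j(j+1)\}$. The squared $L_2$ distance from $\log s$ to the polynomials of degree less than $K$ is therefore
$$\sum_{j\ge K}\frac{2j+1}{j^2(j+1)^2}=K^{-2}.$$
By rescaling, some such polynomial $f$ has squared error $O(K^{-2})$ on an interval containing the ranges of $s$ and $u$. Approximating $\beta^\top x=\log u-\log s$ by $f(u)-f(s)$ gives $\beta^\top I_K\beta\lesssim K^{-2}$. The constants in these two bounds depend only on $M_0$ and $\mu$. $\square$

*Proof of Theorem 2.* Work on the event, of probability tending to one, on which $|\rho|\le\bar\delta=\tilde O(\delta)$ on the enlarged retained cells, $\lambda=\tilde O(1)$, and the errors of $\tilde\beta,\tilde\Lambda,\tilde\Gamma$ are at most $\eta=\tilde O(n^{-1/2})$. Since $e_{K+1}\le(K+1)/D$, condition (4) implies $K+1>D/2$. Hence
$$\bar\delta^{K+2}+\eta\bar\delta+\eta^2=o(n^{-1/2}).$$

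*Conditional means.* For a weight $V(t,x,z)$ with bounded $BV$ norm,
$$\mathbb E\Big(\int V\,d\tilde M\ \Big|\ Z=z\Big)=\iint V\,\Gamma e^{-\tilde A}\,d_t(1-e^{\tilde A-A})\,\mu(dx).\tag{12}$$
Uniformly in $(t,x)$ and retained $z$,
$$1-e^{\tilde A-A}=\sum_{k=1}^{K+1}\rho^k\Phi_k(\tilde A)+\tilde A\,x^\top(\beta-\tilde\beta)+e^{\tilde\beta^\top x+\tilde g}(\Lambda-\tilde\Lambda)+o(n^{-1/2}).$$
Integration by parts gives $|\int f\,dF|\lesssim\|f\|_{BV}\|F\|_\infty$ for continuous $F$ of bounded variation. So the remainder contributes $o(n^{-1/2})$ to (12). So does replacing $\Gamma$ by $\tilde\Gamma$, which costs $O\{\eta(\bar\delta+\eta)\}$. Thus (12) equals
$$\sum_{k=1}^{K+1}\rho^k\langle V,\Phi_k'(\tilde A)\rangle_z+\langle V,x^\top\rangle_z(\beta-\tilde\beta)+\iint V\tilde\Gamma e^{-\tilde A}e^{\tilde\beta^\top x+\tilde g}\mu(dx)\,d(\Lambda-\tilde\Lambda)+o(n^{-1/2}).\tag{13}$$

The $V_j$ have bounded coefficients. Hence the $\xi_j$ are bounded, and (13) gives $\mathbb E(\xi_j\mid Z)=\rho(Z)^j+\tilde O(n^{-1/2})$. By (5), $\sum_iw_{ji}^2=\tilde O(n^{-\epsilon})$. Hoeffding's inequality then shows that, with probability tending to one, all $\hat\rho_l(Z_j)$ and $c_k(Z_j)$ are $O(n^{-\epsilon/3})$.

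Let $\Psi$ be the bracket in (6). Condition on the subsamples and on all values of $Z$. The main-sample observations remain independent, and $\tilde W$ is now fixed. Apply (13) with $V=\tilde W$, which is allowed by Lemma 1. The terms with $k\le K$ vanish for each $z$, by the normal equations. The baseline term averages to zero by (11). The average of $\langle\tilde W,x^\top\rangle_z$ is $\tilde I$. By the definition of the $c_k$, the conditional mean of $\mathbb P_n\Psi$ is therefore
$$\tilde I(\beta-\tilde\beta)+\mathbb P_n\Big[\gamma\prod_{l=1}^{K+1}(\rho-\hat\rho_l)\Big]+o_p(n^{-1/2}).\tag{14}$$

*The product term.* Write $\rho-\hat\rho_l=b_l-\varepsilon_l$, where $b_l$ is its conditional mean given subsample 0 and all values of $Z$. The $\varepsilon_l$ are conditionally independent and centred. Let $\rho^\perp=\rho-\Pi_N\rho$, defined cell by cell. The reproduction property gives
$$b_l(Z_j)=\rho^\perp(Z_j)-\sum_iw_{ji}\rho^\perp(Z_i)+\tilde O(n^{-1/2}).$$
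By Schur's test, the matrix $(w_{ji})$ has norm at most $\lambda$ on every $\ell_k$. Theorem 1 gives $\int|\rho^\perp|^{K+1}dQ=\tilde O(\delta^{K+1}N^{-e_{K+1}})$ over the retained cells. Markov's and Hölder's inequalities, together with (4), now yield
$$\mathbb P_n\prod_l|b_l|=\tilde O_p\big(\delta^{K+1}N^{-e_{K+1}}+n^{-(K+1)/2}\big)=o_p(n^{-1/2}).$$

The difference $\gamma\prod_l(b_l-\varepsilon_l)-\gamma\prod_lb_l$ telescopes into $K+1$ terms $u_l\varepsilon_l$. Here $u_l$ is conditionally independent of $\varepsilon_l$. It contains $K\ge1$ small factors, so $\max_j\|u_l(Z_j)\|=O_p(n^{-\epsilon/3})$. Given $u_l$, the variable $\mathbb P_n(u_l\varepsilon_l)$ is centred, with variance $O(\lambda^2n^{-1}\max_j\|u_l(Z_j)\|^2)=o_p(1/n)$. The product term in (14) is thus $o_p(n^{-1/2})$.

*Normality.* The variables $\Psi$ are bounded and differ uniformly by $o_p(1)$ from $\int\tilde W\,dM$. The conditional covariance of the latter is $\iint\tilde W\tilde W^\top\Gamma e^{-A}d_tA\,\mu(dx)$. By parts, its average is $\tilde I+o_p(1)$. The retained main sample has size $n\{1+o_p(1)\}$. The conditional Lindeberg theorem, (6) and (14) give $\sqrt n\,\tilde I^{1/2}(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathrm{Id})$.

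*Consistency of $\tilde I$.* For a unit vector $v$, the quantity $v^\top I_Kv$ is the minimum of a scalar least squares problem. By Lemma 1, we may restrict $a$ to a fixed $BV$ ball and the $h_k$ to a fixed supremum ball. On this set, replacing $(\tilde A,\tilde\Gamma)$ by $(A,\Gamma)$ changes the objective by $o_p(1)$, again by parts.

Next minimize over the $h_k(z)$ for each $z$. The resulting function of $(a,z)$ is bounded, and Lipschitz in $a\in L_2(d\Lambda)$ uniformly in $z$. The $BV$ ball is totally bounded in $L_2(d\Lambda)$, uniformly in $\Lambda$. A uniform law of large numbers and Proposition 1(2) therefore allow the empirical law of $Z$ to be replaced by $Q$. Hence $\tilde I-I_K=o_p(1)$. $\square$

The last argument also shows that $I_K$ is continuous under uniform convergence of $(\beta,\Lambda,g)$.

### S4 Proof of Theorem 3

Attainment follows from Theorem 2 and the continuity of $I_K$. For the lower bound, write $K=K_-$, and take $a,h_k$ from (2) at $P_0$. For fixed $\theta\in\mathbb R^d$, let
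$$\beta_\theta=\beta_0+n^{-1/2}\theta,\qquad d\Lambda_\theta=(1-n^{-1/2}\theta^\top a)\,d\Lambda_0.$$
Let $P_\theta$ be the law with parameters $(\beta_\theta,\Lambda_\theta,g_0)$.

We use the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For locally asymptotically normal experiments with information $I$, it states that the supremum, over finite sets of $\theta$, of the limiting maximum risk for estimating $\theta$ is at least $\int\mathcal L\,d\mathcal N(0,I^{-1})$.

If $K=1$, replace $g_0$ by $g_0-n^{-1/2}\theta^\top h$, with $h$ smooth. Assumption 4 keeps this function in the model. Apply the theorem and let $h\to h_0$ in $L_2(Q)$. From now on suppose $K\ge2$, so that $K+2e_K<1+D/2$.

*Steps and ridges.* Fix a small $c>0$. Tile the cube by coarse cells with sides of order $\delta$ in $J_1$ and $\delta^{1/2}$ elsewhere. We perturb $g_0$ independently on these cells, each rescaled to $[0,1]^p$. Divide each coarse cell into fine cells with side $r_s$ in $J_s$. According to which term attains the minimum in (3), use one of the following choices, with $m$ an integer.

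- For the term $1/p_1$, take $S=\{1\}$, $v=1$, $r_1=1/m$ and $r_2=r_3=1$.
- For a set $S\subseteq\{2,3\}$, which we may assume contains no empty group, take $v=r_1=m^{-2}$. Take $r_s=m^{-2}$ for $s\in S$, and $r_s=1/m$ for $s\in\{2,3\}\setminus S$.

Choose $m$ so that fine cells have relative volume of order $\delta^2n^{-c}$.

For $s\in S$, define the $s$-level of a fine cell as the sum of its coordinate indices in $J_s$. Select one $s$-level uniformly at random, independently for each $s\in S$. Call a fine cell *active* if it has all the selected levels. Each fine cell is active with the same probability $\varpi\asymp\prod_{s\in S}r_s$. In both cases,
$$\varpi v^K\asymp(\delta^2n^{-c})^{e_K}.\tag{15}$$

On cells of the selected $s$-level, $\sum_{j\in J_s}z_j$ lies in an interval of length $p_sr_s$. Consider $1/r_s$ times the indicator of this interval. Let $U_s$ be its first primitive if $s=1$, its second primitive if $s=2$, and minus its second primitive if $s=3$. The primitives start at zero and are evaluated at $\sum_{j\in J_s}z_j$. All $U_s$ are bounded, and $U_2,U_3$ have bounded gradients.

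Let $0\le\phi\le1$ be smooth, zero near the boundary of the unit cube, and one outside a set of volume $O(1/\log n)$. Choose it with first and second derivatives $O(\log^2n)$. Let $\phi_F$ be its rescaling to a fine cell $F$. With $\delta'=\delta n^{-c}$ and numbers $y_F\in[0,1]$, put
$$\rho=\delta'\phi\Big\{\sum_{s\in S}U_s+\frac v{\log^3n}\sum_{F\text{ active}}y_F\phi_F\Big\}.$$

We check the shapes. Call $\partial_j$, $\partial_j^2$ and $-\partial_j^2$ the signed derivatives for $j$ in $J_1$, $J_2$ and $J_3$, respectively. For $s\in S$, the signed derivatives of the bumps in $J_s$ are $o(1/r_s)$, while those of $U_s$ are nonnegative and equal $1/r_s$ on active cells. For $s\notin S$, those of the bumps are $o(1)$. The expression in braces is bounded, and so are its first derivatives in $J_2\cup J_3$. In the original coordinates, every signed derivative of $\rho$ is thus at least $-O(n^{-c}\log^2n)$. By Assumption 4, $(\beta_\theta,\Lambda_\theta,g_0+\rho)$ defines a law in $\mathcal U(r)$ for large $n$.

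*The law of the $y_F$.* Adding a number $y$ to the log hazard under $P_\theta$ gives the likelihood ratio
$$\ell_\theta(y)=\exp\{\Delta y-A_\theta(Y,X,Z)(e^y-1)\}=1+\sum_{k\ge1}\frac{(-1)^{k-1}(e^y-1)^k}{(k-1)!}\int A_\theta^{k-1}\,dM_\theta.$$
By triangularity, there are bounded functions $\gamma_1(z),\dots,\gamma_K(z)$ with
$$\sum_{k=1}^K\gamma_k\,\frac{\ell_0^{(k)}(0)}{k!}=-\int\sum_{k<K}h_kA_0^k\,dM_0,\tag{16}$$
where $M_0$ in this display is the martingale under $P_0$.

Put $b=\delta'v/\log^3n$. Let $\nu_F$ be the signed measure on $\{0,1/K,\dots,1\}$ with total mass zero and
$$b^k\int y^k\,\nu_F(dy)=n^{-1/2}\theta^\top\operatorname{mean}_F\gamma_k,\qquad1\le k\le K.$$
Its total variation is $O(n^{-1/2}b^{-K})$. For small $c$ this is $o(\varpi)$, by (15) and $K+2e_K<1+D/2$. We may therefore draw the $y_F$ independently from the uniform law on these points plus $\nu_F/\varpi$. Write $\mathsf E_\theta$ for expectation under the resulting prior. Note that
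$$b^k\int y^k\,\nu_F(dy)=O\big(n^{-1/2}b^{(k-K)_+}\big)\qquad\text{for all }k\ge1.\tag{17}$$

*A surrogate experiment.* Requiring $F$ to be active determines all the levels in its coarse cell. Let $\rho^F$ be the corresponding value of $\delta'\phi\sum_sU_s$. For $Z\in F$, define
$$u(O)=\ell_\theta\{\rho(Z)\}-1,\qquad s_\theta(O)=\int\ell_\theta\{\rho^F(Z)+b\,y\,\phi(Z)\phi_F(Z)\}\,\nu_F(dy).$$
Both have conditional mean zero given $Z$ under $P_\theta$. Also $|u|\lesssim\delta'$ and $|s_\theta|\lesssim n^{-1/2}$. By (16) and (17), $\sqrt n\,s_\theta$ converges in $L_2(P_0)$ to $\theta^\top$ times the right side of (16).

In the surrogate experiment, draw $\rho$ from the prior at $\theta=0$, and then draw $n$ observations with $P_\theta$-density $1+u+s_\theta$. Given $\rho$, the one-observation likelihood ratio of $\theta$ to $0$ is $1+n^{-1/2}\chi_n$. Here $\chi_n$ is bounded and centred, and converges in $L_2$ to $\theta^\top\int W_K\,dM$, uniformly in $\rho$. So the surrogate is locally asymptotically normal with information $I_K$, even if $\rho$ is revealed. It remains to show that, for each fixed $\theta$, the data have asymptotically the same law under the surrogate and under the prior mixture.

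*Comparison of the mixtures.* Condition on all values of $Z$. Both laws factor over coarse cells. Let $n_B$ and $n_F$ be the counts in a coarse cell $B$ and a fine cell $F$. With probability tending to one, $\max_Bn_B\delta'^2\lesssim n^{-2c}$, and we work on this event. Also $nQ(F)\lesssim n^{-c}$.

On $B$, the two densities relative to $P_\theta$ are
$$f_B=\mathsf E_\theta\prod_i(1+u_i),\qquad f_B'=\mathsf E_0\prod_i(1+u_i+s_{\theta,i}).$$
Expanding the products gives $f_B-f_B'=\sum_{\mathcal I}d_{\mathcal I}$, where $\mathcal I$ ranges over sets of observations in $B$ and
$$d_{\mathcal I}=\mathsf E_\theta\prod_{i\in\mathcal I}u_i-\mathsf E_0\prod_{i\in\mathcal I}(u_i+s_{\theta,i}).$$
These terms are orthogonal. By the definition of $s_\theta$, they vanish for $|\mathcal I|\le1$. If $j_F$ members of $\mathcal I$ lie in $F$, we claim that
$$|d_{\mathcal I}|\le C_1^{|\mathcal I|}\,n^{-1/2}\sum_{F:\,j_F\ge1}\delta'^{\,|\mathcal I|-j_F}.\tag{18}$$

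Deleting the $s_{\theta,i}$ costs at most $C_1^{|\mathcal I|}n^{-1/2}\delta'^{\,|\mathcal I|-1}$. Next change the laws of the $y_F$ one at a time. A change at $F$ matters only when $F$ is active, which has probability $\varpi$. It then changes the factor belonging to $F$ by $\varpi^{-1}\int\prod_{i\in\mathcal I,\,Z_i\in F}u_i\,d\nu_F$. The integrand is entire in $by_F$ and bounded by $C_1^{j_F}$ on the disc of radius two. By (17), the integral is $O(C_1^{j_F}n^{-1/2})$. Each remaining $u_i$ is $O(\delta')$. This proves (18).

Square (18) and sum, separating the sets contained in $F$ from the others. After enlarging $C_1$,
$$\sum_B\|f_B-f_B'\|_2^2\le\frac1n\sum_B\sum_{F\subset B}\Big[\{(1+C_1)^{n_F}-1\}(e^{C_1n_B\delta'^2}-1)+(1+C_1)^{n_F}-1-C_1n_F\Big].$$
The expectations of $(1+C_1)^{n_F}-1$ and $(1+C_1)^{n_F}-1-C_1n_F$ are $O\{nQ(F)\}$ and $O\{n^2Q(F)^2\}$, respectively. The sum is therefore $O_p(n^{-c})$.

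By Jensen's inequality, $\log f_B'\ge\sum_i\mathsf E_0\log(1+u_i+s_{\theta,i})$. The summands are independent and $O(\delta')$, with means $O(\delta'^2)$. Hoeffding's inequality gives $P_\theta(f_B'<1/2)\le\exp(-n^{2c}/C_1)$. Splitting according to this event,
$$\big\|\sqrt{f_B}-\sqrt{f_B'}\big\|_2^2\lesssim\|f_B-f_B'\|_2^2+P_\theta(f_B'<1/2).$$
The sum over $B$ tends to zero in probability. Squared Hellinger distance is subadditive over products, so the total variation distance between the two laws tends to zero. Since $\mathcal L$ is bounded, the lower bound for the surrogate transfers to $\mathcal U(r)$. $\square$

### S5 Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* We have $K_+=1$ exactly when $e_2>(D-2)/4$. Suppose $D\le7/2$. Every term of (3) indexed by $S$ is then at least $3/7>3/8\ge(D-2)/4$. The term $1/p_1$ exceeds $(D-2)/4$ unless $p_1=3$ and $D=7/2$. Sufficiency now follows from Theorem 2.

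For necessity, take $\Gamma\equiv1$ and $Q$ uniform, and let $\langle\cdot,\cdot\rangle_z$ refer to the true law. When $g=0$, we have $W_1=x-\mathbb E(X\mid Y=t,\Delta=1)$. The covariance of $\beta_0^\top X$ and $e^{\beta_0^\top X}$ among failures at time $t$ is positive. Hence
$$\langle\beta_0^\top W_1,A\rangle_z\ge c>0\qquad\text{for all }z.\tag{19}$$
As $\|g\|_\infty\to0$, the function $a$ converges in $L_2$, and $h_0$ converges uniformly by its normal equation. So (19) also holds at some $P_0$ satisfying Assumption 4. At that law, $I_2\ne I_1$.

If $D>4$, or if $p_1=3$ and $D=7/2$, then $K_-\ge2$. Theorem 3 with $\mathcal L(x)=1-e^{-\|x\|^2}$, together with the continuity of $I_1$, excludes uniform efficiency.

It remains to treat $D=4$. A uniformly efficient $T_n$ is regular, with the optimal limit, along the smooth submodels through $P_0$. It therefore has the efficient influence function (van der Vaart, 1998, Lemma 25.23):
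$$\sqrt n\,I_1(T_n-\beta_0)=n^{-1/2}\sum_i\int W_1\,dM_i+o_{P_0}(1).\tag{20}$$
Tile the cube by of order $n$ cells $F$, with sides of order $n^{-1/4}$ in $J_1$ and $n^{-1/8}$ elsewhere. Let $\phi_F$ be rescalings of a fixed nonzero smooth bump. For independent random signs $\sigma_F$, add $\rho=c'n^{-1/4}\sum_F\sigma_F\phi_F$ to $g_0$. For small $c'$ the shapes are preserved.

Let $u_\sigma=\ell_0(\rho)-1$. The second moment of the mixture likelihood ratio is at most
$$\prod_F\mathsf E_{\sigma,\sigma'}\exp\big[n\,\mathbb E_{P_0}\{u_\sigma u_{\sigma'}\mathbf 1(Z\in F)\}\big].$$
Each exponent is $O(n^{-1/2})$ and has mean $O(1/n)$. The product is bounded, so the mixture is contiguous to $P_0^n$, and (20) holds under it too.

Since $\Phi_1'=1$ and $\Phi_2'(y)=\frac12-y$, formula (12) shows that, for every choice of signs, $\beta_0^\top\int W_1dM$ has mean
$$-\int\rho^2\langle\beta_0^\top W_1,A\rangle_z\,dQ+O(n^{-3/4})\le-c''n^{-1/2}$$
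for some $c''>0$. The summands in (20) are bounded. By the central limit theorem, $\sqrt n(T_n-\beta_0)$ has a nonvanishing shift under the mixture. This contradicts uniform efficiency. $\square$

*Proof of Proposition 2.* Take $P_0$ satisfying Assumption 4, with $\Gamma\equiv1$ and $Q$ uniform. For small $c>0$, put
$$N'=n^{1+c},\qquad b=n^{-3c}N'^{-1/D},\qquad\vartheta=n^{-1/2+c/4},\qquad v=\vartheta/b.$$
Since $D>2$, we have $v\to0$ when $c$ is small.

Use cells $F$ with sides of order $N'^{-1/D}$ in $J_1$ and $N'^{-1/(2D)}$ elsewhere. Let $0\le\phi_F\le1$ be smooth bumps equal to one outside a fraction $O(n^{-c})$ of their cells, with rescaled first and second derivatives $O(n^{2c})$. Let $\bar x$ be the first coordinate of $x$, centred under $\mu$. For independent random signs $\sigma_F$, define two mixtures by setting, for $z\in F$,
$$\pi_\pm(x\mid z)=1\pm v\sigma_F\phi_F(z)\bar x$$
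and adding $b\sigma_F\phi_F(z)\mp\vartheta\bar x$ to the log hazard. For large $n$, all these laws satisfy Assumptions 1 and 2. The two values of $\beta$ differ by $2\vartheta$.

Condition on the values of $Z$. In a cell with $j$ observations, the two densities relative to $P_0$ are
$$f_\pm=\mathsf E_\sigma\prod_{i=1}^j(1\pm v\sigma\phi_i\bar x_i)\,\ell_0(b\sigma\phi_i\mp\vartheta\bar x_i)\ \ge\ 2^{-j}.$$
If $\vartheta$ is set to zero, their difference vanishes when $b=0$ and when $v=0$. Hence $|f_+-f_-|\le C_1^j(vb+\vartheta)=2C_1^j\vartheta$. If $j=1$ and $\phi_1=1$, the first-order terms cancel because $vb=\vartheta$, and $|f_+-f_-|\lesssim\vartheta b^2+\vartheta^2$.

Sum the squared Hellinger distances over the cells and take expectations. The result is at most a constant times
$$n\vartheta^2\big(b^4+\vartheta^2+n^{-c}+n/N'\big)\longrightarrow0.$$
So the two mixtures are asymptotically indistinguishable. Under at least one of them, the error of $T_n$ is at least $\vartheta$ with probability at least $1/2-o(1)$. $\square$
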